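\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\IF}{IF}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\G}{\mathcal G}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf A Dimension-Free Influence Function Expansion for Graphical Lasso Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graphical lasso (Glasso) is meant for problems with many variables, but its influence function is known only as a derivative in fixed dimension. We turn this derivative into an expansion whose error bound does not depend on the dimension. The expansion holds for any plug-in scatter functional and requires no irrepresentability condition. A perturbation of entrywise size $\varepsilon$ leaves a remainder of order $\varepsilon^{1+\delta}$ per variable, and the best exponent $\delta$ has order $K^{-1/2}$, where $K$ is the condition number of the population solution. We then settle the open question of a Bahadur representation by giving a necessary and sufficient condition for it, valid with exponentially many variables. We also show that the known formula for the influence function can fail on a whole interval of penalties.
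\end{abstract}

\section{Introduction}\label{sec:intro}

The conditional independence graph of a $p$-variate normal vector can be read from the zeros of its precision matrix. The best known estimator that produces such zeros is the graphical lasso (Glasso) \citep{yuan,banerjee,friedman}. For a symmetric input $S$ and a penalty $\lambda>0$, it returns
\begin{equation}\label{glasso}
\G(S)=\argmin_{\Theta=\Theta^\top\succ0}\big\{-\log\det\Theta+\tr(S\Theta)+\lambda\|\Theta^{-\rm diag}\|_1\big\},
\end{equation}
where the last norm sums the absolute off-diagonal entries.

Protection against outliers is usually obtained by choosing a robust input \citep{ollerer,tarr,loh}. A scatter functional $S(F)$ then defines a Glasso functional $T(F)=\G(S(F))$, with influence function \citep{hampel}
\[
\IF(z;T,F)=\lim_{\varepsilon\downarrow0}\frac{T(F_{\varepsilon,z})-T(F)}{\varepsilon}.
\]
Here $F_{\varepsilon,z}$ is the mixture of $F$ and a point mass at $z$, the latter with weight $\varepsilon$. Building on \citet{avella}, \citet[Theorem~1]{louvet} express this limit, for fixed $p$, as a linear transform of the influence function of $S$. Their asymptotic variances presuppose a Bahadur representation, which they leave as an open question.

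Related results do not say how accurate this linear approximation is for large $p$. \citet{vogel} treat plug-in estimators on a known graph, \citet{pouliquen} differentiate the Glasso in its penalty, and \citet{hejny} find limit laws for penalties of order $n^{-1/2}$, all in fixed dimension. For the Glasso with penalised diagonal, \citet{chen} prove Lipschitz continuity with a constant of order $(p/\lambda)^2$. The high-dimensional analyses of \citet{ravikumar}, \citet{jankova} and \citet{loh} use irrepresentability and bounds on the row sums of an inverse Hessian. Closest in spirit are the first-order expansions of \citet{bellec} for penalised regression and the proximal Newton bounds of \citet{trandinh}. Both need the \emph{total} Euclidean error to be small. For the Glasso, the diagonal alone makes this error of order $\sqrt{p/n}$ in a sample of size $n$, and as large as $\varepsilon\sqrt p$ under contamination.

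In this paper, we prove an expansion that only needs each \emph{entry} of the perturbation to be small (Theorem~\ref{thm:main}). We determine the order of its best exponent, which shows that the usual quadratic remainder cannot hold uniformly in $p$ (Theorem~\ref{thm:sharp}). We also characterise when a Bahadur representation exists (Theorem~\ref{thm:bahadur}). As in \citet{louvet}, all expansions are around the penalised functional $T(F)$, which in general differs from the true precision matrix.

The main step is a gain of integrability, analogous to that of \citet{meyers} for elliptic equations. To obtain it we borrow conjugation by exponential weights from \citet{combes}, and the passage from weighted to $\ell_q$ bounds from \citet{rubio}. Decay of sensitivity along a graph is studied for general nonlinear programs by \citet{shin}. Our weighted bound applies directly to the nonlinear optimality conditions of \eqref{glasso}, with no control on the spectrum or support of the perturbed solution.

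Section~\ref{sec:IF} presents the expansion and its sharpness. Section~\ref{sec:robust} applies it to robust plug-ins under contamination, and Section~\ref{sec:ASV} to sampling error. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendix.

\section{Influence Function of the Glasso in Any Dimension}\label{sec:IF}

We state the expansion and recover the influence function from it (Section~\ref{sec:expansion}). We then show that its exponent has the right order (Section~\ref{sec:sharp}).

\subsection{The Expansion}\label{sec:expansion}

Matrix arguments are real, symmetric and $p\times p$, and $\langle M,M'\rangle=\tr(MM')$. We write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm and $\|M\|_r$ for the entrywise $\ell_r$-norm. We set
\[
|M|_r=p^{-1/r}\|M\|_r ,
\]
so that $|M|_1$ is the average absolute row sum. The $i$th row of $M$ is $M_i$. For a set $B$ of index pairs, $M_B$ is $M$ with the entries outside $B$ set to zero.

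Call a pair of matrices $(\Theta,Y')$ \emph{complementary} if $Y'$ has zero diagonal and, for $i\ne j$, $|Y'_{ij}|\le\lambda$ and $Y'_{ij}\Theta_{ij}=\lambda|\Theta_{ij}|$. By the optimality conditions, $\Theta\succ0$ equals $\G(S)$ if and only if $(\Theta,\Theta^{-1}-S)$ is complementary. Fix $S=S(F)$ for which the minimiser exists, and put
\[
\Omega=\G(S),\qquad W=\Omega^{-1},\qquad Y=W-S,\qquad A=\{(i,j):\Omega_{ij}\neq0\}.
\]
For $i\neq j$, the \emph{margin}
\[
m_{ij}=|\Omega_{ij}|+\lambda-|Y_{ij}|
\]
measures how far the pair is from leaving or entering the graph. It equals $|\Omega_{ij}|$ on $A$ and $\lambda-|Y_{ij}|$ off $A$. The number of small margins per variable is
\[
\nu(t)=p^{-1}\#\{(i,j):i\ne j,\ m_{ij}<t\}.
\]

\medskip
\noindent\textbf{Condition $\mathrm C(K,d,\mu)$.} We have $I\preceq\Omega\preceq KI$, and the set $B=A\cup\{(i,j):i\neq j,\ m_{ij}<\mu\}$ has at most $d$ elements in each row. Here $d\ge2$ and $0<\mu\le\min(1,\lambda)$.
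\medskip

\begin{remark}\label{rem:scale}
Multiplying $S$ and $\lambda$ by the same positive number divides $\Omega$ by that number. The lower bound $I$ is therefore a normalisation, and $K$ bounds the condition number of $\Omega$.
\end{remark}

\begin{remark}\label{rem:degree}
For a fixed penalty, the degree bound follows from a bound on $\|S\|$. Take $\mu=\min(1,\lambda/2)$. Off-diagonal pairs in $B$ have $|Y_{ij}|\ge\lambda/2$, while $\|Y_i\|_2\le1+\|S\|$. Hence $d=2+4(1+\|S\|)^2/\lambda^2$ works. In particular, $S^{-1}$ need not be sparse.
\end{remark}

For a perturbation $E$ of the input, let $Q_E(M)=\frac12\tr(WMWM)+\langle E,M\rangle$ and define
\begin{align*}
L(E)&=\argmin_{M=M_A}Q_E(M),\\
N(E)&=\argmin_{M}\big\{Q_E(M)-\langle Y,M\rangle+\lambda\|(\Omega+M)^{-\rm diag}\|_1\big\}.
\end{align*}
The map $L$ is linear. Its value vanishes off $A$ and solves $(WL(E)W+E)_A=0$, so on $A$ it acts as $-\{(W\otimes W)_{A,A}\}^{-1}$. With $\psi(z)=\IF(z;S,F)$, the formula of \citet{louvet} reads $\IF(z;T,F)=L(\psi(z))$. The map $N$ replaces the loss by its quadratic approximation and keeps the penalty, as in \citet{trandinh} and \citet{bellec}.

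Finally, let $\dist$ be the distance in the graph $B$, and set
\begin{equation}\label{delta}
\theta=\frac1{\sqrt{2dK}},\qquad \delta=\frac{\theta}{\log(2d)},\qquad q=2+2\delta,\qquad V=\max_i\sum_je^{-2\theta\dist(i,j)} .
\end{equation}
Note that $\theta\le1/2$ and $2<q<3$.

\begin{theorem}\label{thm:main}
There are $c\in(0,1)$ and $C<\infty$, depending only on $K$ and $d$, with the following property. Assume $\mathrm C(K,d,\mu)$ and let $\|E\|_\infty\le c\mu$. Then $\G(S+E)$ exists. Write $\Delta=\G(S+E)-\G(S)$ and $\eta=|E_B|_q\le\sqrt d\,\|E\|_\infty$.
\begin{enumerate}
\item[(a)] $|\Delta-N(E)|_1\le C\eta\,(\eta/\mu)^\delta$.
\item[(b)] For every $0<t\le\mu$,
\[
|\Delta-L(E)|_1\le C\eta\,\big\{(\eta/t)^\delta+\nu(t)^{\delta/q}\big\}.
\]
\item[(c)] If $\sqrt V\|E\|_\infty\le c\mu$, then
\[
\max_i\|(\Delta-N(E))_i\|_1\le CV^{3/2}\|E\|_\infty^2 .
\]
If also $\sqrt V\|E\|_\infty\le c\min_{i\neq j}m_{ij}$, then $N(E)=L(E)$.
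\end{enumerate}
\end{theorem}

The constants do not depend on $p$, $\lambda$ or $\mu$. All $p^2$ entries may be perturbed at once, $\|E\|$ may be arbitrarily large, and $S+E$ may be indefinite. The division by $p$ matches the size of the leading term, since
\[
\|E_A\|_1=-\langle W\sign(E_A)W,L(E)\rangle\le d\,\|L(E)\|_1 .
\]
If the entries of $E$ have size $\varepsilon$, then $|L(E)|_1$ has order $\varepsilon$, and for fixed $\mu$ the remainder in (a) is $O(\varepsilon^{1+\delta})$. Parts (a) and (b) cover every graph of bounded degree. Part (c) gives a quadratic remainder in each row when $V$ is bounded, as it is for banded and lattice graphs.

In fixed dimension, part (a) yields the influence function at every penalty. Its form is the one familiar from parametric optimisation \citep{bonnans}.

\begin{corollary}\label{cor:IF}
Suppose that $T(F)$ and $\psi(z)$ exist. Then $\IF(z;T,F)=D(\psi(z))$, where $D(E)$ minimises $Q_E$ over the cone
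\[
\big\{M:\ M_{ij}=0\text{ if }(i,j)\notin A\text{ and }m_{ij}>0;\quad Y_{ij}M_{ij}\ge0\text{ if }m_{ij}=0\big\}.
\]
If no margin is zero, then $D=L$.
\end{corollary}

The last proviso does not appear in Theorem~1 of \citet{louvet}. The next example shows that it is needed, and that it cannot be secured by moving $\lambda$ slightly.

\begin{example}\label{ex}
For $0\le\lambda<0.2$, put $x=0.7-\lambda$, $y=0.2-\lambda$, $w=x^2-y^2=0.45-\lambda$ and $s=1-x^2-y^2>0$. Let
\[
W_\lambda=\begin{pmatrix}1&w&x&y\\w&1&x&-y\\x&x&1&0\\y&-y&0&1\end{pmatrix},\qquad
W_\lambda^{-1}=\frac1s\begin{pmatrix}1&0&-x&-y\\0&1&-x&y\\-x&-x&s+2x^2&0\\-y&y&0&s+2y^2\end{pmatrix}.
\]
The Schur complement of the lower right block is $sI$, so $W_\lambda\succ0$. Let $F$ be centred normal with covariance $W_0$, and let $S$ be the classical covariance. For all $0<\lambda<0.2$, the pair $(W_\lambda^{-1},W_\lambda-W_0)$ is complementary. Thus $T(F)=W_\lambda^{-1}$, which has the true graph, and $Y_{12}=-\lambda$, $m_{12}=0$.

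The equality $D(E)=L(E)$ requires $\ell(E):=(E+WL(E)W)_{12}\le0$. The linear form $\ell$ is nonzero because $L(E)$ does not depend on $E_{12}$. Hence $\ell(\psi(z))=\ell(zz^\top-W_0)$ is a nonconstant polynomial with mean zero, and it is positive with positive probability. For such $z$ we have $D(\psi(z))\neq L(\psi(z))$, which forces $D(\psi(z))_{12}\neq0$. A zero entry of $T(F)$ therefore has nonzero influence.
\end{example}

\subsection{Sharpness of the Exponent}\label{sec:sharp}

When all margins are positive, $\G$ is smooth near $S$, so its remainder is quadratic for each fixed $p$. The small exponent in Theorem~\ref{thm:main} is nevertheless unavoidable.

\begin{theorem}\label{thm:sharp}
Let $K\ge19$ and $\lambda=\mu=1/(40K)$. There are matrices $S_k\succeq I/(2K)$ of growing dimension, satisfying $\mathrm C(K,19,\mu)$ and $\nu(\mu)=0$, and diagonal matrices $E_k$ with $\|E_k\|_\infty\to0$, such that $N(E_k)=L(E_k)$ and
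\[
\frac{|\G(S_k+E_k)-\G(S_k)-L(E_k)|_1}{\|E_k\|_\infty^{1+100/\sqrt K}}\longrightarrow\infty .
\]
\end{theorem}

Let $\delta^*(K,d)$ be the supremum of the exponents $\delta'$ for which the left side of Theorem~\ref{thm:main}(a) is at most $C(K,d,\mu,\delta')\|E\|_\infty^{1+\delta'}$ in all dimensions. For $K,d\ge19$, the two theorems give
\[
\frac{1}{\sqrt{2d}\,\log(2d)}\cdot\frac1{\sqrt K}\ \le\ \delta^*(K,d)\ \le\ \frac{100}{\sqrt K}.
\]
The perturbations in Theorem~\ref{thm:sharp} arise from ordinary contamination. Mixing centred normal laws with covariances $S_k$ and $S_k+E_k/\varepsilon$, with weight $\varepsilon=2K\|E_k\|_\infty$ on the second, changes the covariance by $E_k$.

\section{Expansion of Robust Glasso Estimators}\label{sec:robust}

We now replace an infinitesimal point mass by a positive amount of arbitrary contamination. Say that $F'$ is \emph{$\varepsilon$-close} to $F$ if each of its univariate and bivariate marginals is within total variation distance $\varepsilon$ of the corresponding marginal of $F$. This covers $(1-\varepsilon)F+\varepsilon H$ for every $H$. It also covers cellwise contamination in which each cell is altered with probability at most $\varepsilon/2$, even if almost every observation then contains an altered cell.

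We consider two pairwise plug-ins studied by \citet{ollerer} and \citet{louvet}. Let $X,X',X''$ be independent with law $F$. The Kendall and Spearman correlation matrices have unit diagonal and off-diagonal entries
\[
\sin\Big(\frac\pi2\,\Ex\sign\{(X_i-X_i')(X_j-X_j')\}\Big),\qquad
2\sin\Big(\frac\pi2\,\Ex\sign\{(X_i-X_i')(X_j-X_j'')\}\Big),
\]
respectively. The corresponding covariance matrices multiply entry $(i,j)$ by the $Q_n$ scales of $X_i$ and $X_j$. The $Q_n$ scale of $X_i$ is the first quartile of $|X_i-X_i'|$, normalised for consistency at the normal law \citep{rousseeuw}.

\begin{lemma}\label{lem:plug}
For the two correlation matrices and any $F$, there is an absolute constant $a\ge1$ such that $\|\psi(z)\|_\infty\le a$ and
\begin{equation}\label{plug}
\|S(F')-S(F)\|_\infty\le a\varepsilon,\qquad
\Big\|S(F')-S(F)-\int\psi\,dF'\Big\|_\infty\le a\varepsilon^2
\end{equation}
whenever $F'$ is $\varepsilon$-close to $F$ and $\varepsilon\le1/a$. The same holds for the two covariance matrices at a nonsingular normal $F$, with $a$ depending only on an upper bound for the variances.
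\end{lemma}

\begin{corollary}\label{cor:robust}
Assume $\mathrm C(K,d,\mu)$. Let any plug-in satisfy \eqref{plug}, with $a\geq 1$ and $a\varepsilon\le c\mu$. Then, for $0<t\le\mu$,
\[
\Big|T(F')-T(F)-\int L(\psi(z))\,dF'(z)\Big|_1\le Ca\varepsilon\big\{(a\varepsilon/t)^\delta+\nu(t)^{\delta/q}\big\},
\]
where $c$ and $C$ depend only on $K$ and $d$.
\end{corollary}

When few margins are small, the influence function thus predicts the bias of these robust Glasso estimators at a contamination level that does not shrink with $p$. The bound is uniform over casewise and cellwise outliers.

\section{Bahadur Representation and Asymptotic Variances}\label{sec:ASV}

Let $X^{(1)},\dots,X^{(n)}$ be independent with law $F$ and empirical law $F_n$. Put $\widehat S=S(F_n)$ and $\bar\psi=n^{-1}\sum_k\psi(X^{(k)})$. Let $\widehat\Omega=\G(\widehat S)$, defined arbitrarily if there is no minimiser. We allow $p$, $F$, $\lambda$ and $\mu$ to depend on $n$. For a fixed $a\geq1$, consider the following assumptions on the plug-in.
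\begin{enumerate}
\item[(P1)] $\Pb(|\widehat S_{ij}-S_{ij}|>t)\le a\exp(-nt^2/a)$ for all $i,j$ and $0<t\le1$.
\item[(P2)] $\Ex\psi_{ij}(X)=0$ and $\Ex\psi_{ij}(X)^4\le a$ for all $i,j$. For every $t>0$,
\[
\max_{i,j}\Pb\big(\sqrt n\,|\widehat S_{ij}-S_{ij}-\bar\psi_{ij}|>t\big)\to0 .
\]
\item[(P3)] $\Var\langle M,\psi(X)\rangle\ge\|M\|_F^2/a$ for all $M=M_B$.
\end{enumerate}
The first two concern one entry at a time and place no restriction on the dependence between entries. The third excludes degenerate noise.

\begin{lemma}\label{lem:sample}
The Kendall and Spearman correlation matrices satisfy (P1) and (P2) for every $F$. If $F$ is normal with covariance eigenvalues in a fixed compact subset of $(0,\infty)$, then the classical, Kendall and Spearman covariance matrices satisfy (P1)--(P3).
\end{lemma}

\begin{theorem}\label{thm:bahadur}
Fix $K$, $d$ and $a$. There is $c_0>0$ such that the following holds under $\mathrm C(K,d,\mu)$, (P1) and (P2), provided that $n\mu^2\to\infty$ and $\log p\le c_0n\mu^2$.
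\begin{enumerate}
\item[(a)] If
\begin{equation}\label{margin}
\nu(s/\sqrt n)\to0\quad\text{for every }s>0,
\end{equation}
then
\begin{equation}\label{bahadur}
\Big|\widehat\Omega-T(F)-\frac1n\sum_{k=1}^nL\big(\psi(X^{(k)})\big)\Big|_1=o_P(n^{-1/2}).
\end{equation}
\item[(b)] Under (P3), \eqref{bahadur} holds only if \eqref{margin} does.
\item[(c)] Under (P3) and \eqref{margin}, there are sets $A_n\subseteq A$ with $\#(A\setminus A_n)=o(p)$ such that $\sqrt n(\widehat\Omega-T(F))_{ij}/\sigma_{ij}$ is asymptotically standard normal, uniformly over $(i,j)\in A_n$. Here $\sigma_{ij}^2=\Ex\{L(\psi(X))_{ij}^2\}$.
\end{enumerate}
\end{theorem}

For a fixed penalty and bounded $\|S\|$, Remark~\ref{rem:degree} allows $p$ to grow exponentially in $n$. Condition \eqref{margin} tolerates $o(p)$ arbitrarily small margins, so the estimated graph need not equal $A$. The $\sigma_{ij}^2$ are the asymptotic variances proposed by \citet{louvet}. Since $\#A\ge p$, part (c) confirms them for all but a vanishing fraction of the nonzero entries.

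If $p$, $F$ and $\lambda$ are fixed, \eqref{margin} says that no margin is zero, and then eventually $A_n=A$. In Example~\ref{ex}, the representation fails for every $\lambda\in(0,0.2)$. Without \eqref{margin}, Theorem~\ref{thm:main}(a) still gives the nonlinear representation
\[
|\widehat\Omega-T(F)-N(\widehat S-S)|_1=o_P(n^{-1/2}).
\]

\section{Conclusion}\label{sec:conclusion}

Near a well-conditioned population solution, the Glasso has a first-order expansion that is uniform in the number of variables. When few pairs are about to enter or leave the graph, the expansion is linear and is given by the influence function. It describes both the bias under contamination and the sampling error.

Three questions remain. Our bounds on $\delta^*(K,d)$ match in $K$ but do not determine its dependence on $d$. The condition number of $T(F)$ is assumed to be bounded, and we do not derive this from properties of $S(F)$. Finally, penalties so small that the degree of the population solution diverges are not covered by Theorem~\ref{thm:bahadur}.

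\begin{thebibliography}{99}\small

\bibitem[Avella-Medina(2017)]{avella} Avella-Medina, M. (2017), ``Influence functions for penalized M-estimators,'' \emph{Bernoulli}, 23, 3178--3196.

\bibitem[Banerjee et~al.(2008)]{banerjee} Banerjee, O.; El Ghaoui, L. and d'Aspremont, A. (2008), ``Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data,'' \emph{J. Mach. Learn. Res.}, 9, 485--516.

\bibitem[Bellec and Kuchibhotla(2019)]{bellec} Bellec, P. C. and Kuchibhotla, A. K. (2019), ``First order expansion of convex regularized estimators,'' arXiv:1910.05480.

\bibitem[Bonnans and Shapiro(2000)]{bonnans} Bonnans, J. F. and Shapiro, A. (2000), \emph{Perturbation Analysis of Optimization Problems}, Springer.

\bibitem[Chen et~al.(2024)]{chen} Chen, R.; Xu, H. and Z\"ahle, H. (2024), ``Distributional stability of sparse inverse covariance matrix estimators,'' arXiv:2407.05110.

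\bibitem[Combes and Thomas(1973)]{combes} Combes, J. M. and Thomas, L. (1973), ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Comm. Math. Phys.}, 34, 251--270.

\bibitem[Friedman et~al.(2008)]{friedman} Friedman, J.; Hastie, T. and Tibshirani, R. (2008), ``Sparse inverse covariance estimation with the graphical lasso,'' \emph{Biostatistics}, 9, 432--441.

\bibitem[Hampel et~al.(1986)]{hampel} Hampel, F. R.; Ronchetti, E. M.; Rousseeuw, P. J. and Stahel, W. A. (1986), \emph{Robust Statistics: The Approach Based on Influence Functions}, Wiley.

\bibitem[Hejn\'y et~al.(2026)]{hejny} Hejn\'y, I.; Bonaccolto, G.; Kremer, P.; Paterlini, S.; Bogdan, M. and Wallin, J. (2026), ``Asymptotic theory for graphical SLOPE: Precision estimation and pattern convergence,'' arXiv:2604.12771.

\bibitem[Jankov\'a and van de Geer(2015)]{jankova} Jankov\'a, J. and van de Geer, S. (2015), ``Confidence intervals for high-dimensional inverse covariance estimation,'' \emph{Electron. J. Stat.}, 9, 1205--1229.

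\bibitem[Loh and Tan(2018)]{loh} Loh, P.-L. and Tan, X. L. (2018), ``High-dimensional robust precision matrix estimation: Cellwise corruption under $\epsilon$-contamination,'' \emph{Electron. J. Stat.}, 12, 1429--1467.

\bibitem[Louvet et~al.(2023)]{louvet} Louvet, G.; Raymaekers, J.; Van Bever, G. and Wilms, I. (2023), ``The influence function of graphical lasso estimators,'' \emph{Econometrics and Statistics}, doi:10.1016/j.ecosta.2023.03.004; arXiv:2209.07374.

\bibitem[Meyers(1963)]{meyers} Meyers, N. G. (1963), ``An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, 17, 189--206.

\bibitem[\"Ollerer and Croux(2015)]{ollerer} \"Ollerer, V. and Croux, C. (2015), ``Robust high-dimensional precision matrix estimation,'' in \emph{Modern Nonparametric, Robust and Multivariate Methods}, Springer, 325--350.

\bibitem[Petrov(1995)]{petrov} Petrov, V. V. (1995), \emph{Limit Theorems of Probability Theory}, Oxford University Press.

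\bibitem[Pouliquen et~al.(2023)]{pouliquen} Pouliquen, C.; Gon\c{c}alves, P.; Massias, M. and Vayer, T. (2023), ``Implicit differentiation for hyperparameter tuning the weighted graphical lasso,'' arXiv:2307.02130.

\bibitem[Ravikumar et~al.(2011)]{ravikumar} Ravikumar, P.; Wainwright, M. J.; Raskutti, G. and Yu, B. (2011), ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' \emph{Electron. J. Stat.}, 5, 935--980.

\bibitem[Rousseeuw and Croux(1993)]{rousseeuw} Rousseeuw, P. J. and Croux, C. (1993), ``Alternatives to the median absolute deviation,'' \emph{J. Amer. Statist. Assoc.}, 88, 1273--1283.

\bibitem[Rubio de Francia(1984)]{rubio} Rubio de Francia, J. L. (1984), ``Factorization theory and $A_p$ weights,'' \emph{Amer. J. Math.}, 106, 533--547.

\bibitem[Shin et~al.(2021)]{shin} Shin, S.; Anitescu, M. and Zavala, V. M. (2021), ``Exponential decay of sensitivity in graph-structured nonlinear programs,'' arXiv:2101.03067.

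\bibitem[Tarr et~al.(2016)]{tarr} Tarr, G.; M\"uller, S. and Weber, N. C. (2016), ``Robust estimation of precision matrices under cellwise contamination,'' \emph{Comput. Statist. Data Anal.}, 93, 404--420.

\bibitem[Tran-Dinh et~al.(2013)]{trandinh} Tran-Dinh, Q.; Kyrillidis, A. and Cevher, V. (2013), ``Composite self-concordant minimization,'' arXiv:1308.2867.

\bibitem[Yuan and Lin(2007)]{yuan} Yuan, M. and Lin, Y. (2007), ``Model selection and estimation in the Gaussian graphical model,'' \emph{Biometrika}, 94, 19--35.

\end{thebibliography}

\appendix
\section{Proofs}

Unless stated otherwise, $\mathrm C(K,d,\mu)$ is in force and $c,C$ are positive constants that depend only on $K$ and $d$. Since the subdifferential of the absolute value is monotone, any two complementary pairs $(\Theta',Y')$ and $(\Theta'',Y'')$ satisfy
\begin{equation}\label{mon}
(\Theta'-\Theta'')_{ij}\,(Y'-Y'')_{ij}\ge0\quad\text{for all }i,j.
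\end{equation}
We often use $\|W\|\le1$ and $\langle M,WMW\rangle\ge K^{-2}\|M\|_F^2$. The latter gives $\|L(E)\|_F\le K^2\|E_A\|_F$.

Call $u\in(0,\infty)^p$ a \emph{weight} if $u_i\le e^{2\theta}u_j$ for all $(i,j)\in B$. Write $U=\diag(u)$ and $\gamma=1/(8dK^2)$. The weighted inequalities below extend to nonnegative $u$ with the same property, by adding a constant to $u$ and letting it tend to zero.

\begin{lemma}\label{lem:weights}
For every weight $u$ and every $P\succeq0$,
\[
\tr(UPW)\ge\gamma\tr(UP),\qquad \tr(UWPW)\le4\tr(UP).
\]
\end{lemma}

\begin{proof}
The matrix $\Omega_u=U^{1/2}\Omega U^{-1/2}$ has entries $\Omega_{ij}e^{t_{ij}}$, where $t_{ij}=-t_{ji}$ and $|t_{ij}|\le\theta$ on $A$. The absolute row sums of $\Omega$ are at most $\sqrt dK$, so $\|\Omega_u\|\le2\sqrt dK$. The symmetric part of $\Omega_u$ has entries $\Omega_{ij}\cosh t_{ij}$. As $\cosh\theta-1\le\theta^2$, it differs from $\Omega$ by at most $\sqrt dK\theta^2\le1/2$ in operator norm. Hence $y^\top\Omega_uy\ge\|y\|_2^2/2$ for all $y$.

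It follows that $W_u=\Omega_u^{-1}=U^{1/2}WU^{-1/2}$ satisfies $\|W_u\|\le2$ and
\[
y^\top W_uy\ge\tfrac12\|W_uy\|_2^2\ge\gamma\|y\|_2^2 .
\]
With $P_u=U^{1/2}PU^{1/2}\succeq0$, the two left sides in the lemma equal $\tr(P_uW_u^\top)$ and $\tr(W_uP_uW_u^\top)$, while $\tr P_u=\tr(UP)$. Both claims follow.
\end{proof}

Abbreviate $N=N(E)$ and $L=L(E)$. When $\G(S+E)$ exists, put
\[
\widehat W=(\Omega+\Delta)^{-1},\qquad g_i=(\Delta\widehat W\Delta)_{ii},\qquad Z=W\Delta\widehat W\Delta W\succeq0 .
\]
The resolvent identity gives
\begin{equation}\label{resolvent}
W-\widehat W=\widehat W\Delta W=W\Delta W-Z .
\end{equation}
Define
\[
\widehat Y=Y-E-(W-\widehat W),\qquad Y^N=Y-E-WNW,\qquad Y^L=Y-E-WLW .
\]
The pairs $(\Omega+\Delta,\widehat Y)$ and $(\Omega+N,Y^N)$ are complementary, and the latter property characterises $N$. Moreover $Y^L_A=Y_A$. We collect the quantities attached to row $i$ in
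\begin{align*}
x_i={}&g_i+Z_{ii}+e_i^2+\|N_i\|_2^2+\|L_i\|_2^2+\|(WLW)_i\|_2^2\\
&+\mu\|(\Delta_{B^c})_i\|_1+\mu\|(N_{B^c})_i\|_1,\qquad\text{where } e_i=\|(E_B)_i\|_2 .
\end{align*}

\begin{lemma}\label{lem:rows}
If $\|E\|_\infty\le\gamma\mu/(4d)$, then $\G(S+E)$ exists and
\begin{gather}
|\Delta_{ij}|\le\sqrt{2Kx_i}+\tfrac12(x_i+x_j),\qquad |(W-\widehat W)_{ij}|\le\sqrt{2x_j},\label{entry}\\
\sum_ix_i\le C\|E_B\|_F^2\le Cp\eta^2,\qquad \max_ix_i\le CV\|E\|_\infty^2,\label{sum}\\
\sum_ix_i^{1+\delta}\le Cp\eta^q.\label{gain}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Existence.} Since $\|E_B\|\le d\|E\|_\infty<1/K$, the matrix $W'=W+E_B$ is positive definite. The difference $W'-S-E=Y-E_{B^c}$ has zero diagonal. Its entries are bounded by $\lambda$, because $|Y_{ij}|\le\lambda-\mu$ off $B$. The objective in \eqref{glasso} at $S+E$ is therefore at least $-\log\det\Theta+\langle W',\Theta\rangle$. This function has compact sublevel sets in the positive definite cone, so a minimiser exists. It is unique by strict convexity.

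\emph{Entrywise bounds.} Write $\Delta=(\Delta\widehat W^{1/2})\widehat W^{-1/2}$. The Cauchy--Schwarz inequality gives $\Delta_{ij}^2\le g_ih_j$, where $h_j=(\Omega+\Delta)_{jj}$. In particular $h_j\le K+\sqrt{g_jh_j}$, so $h_j\le2K+g_j$. Thus
\begin{equation}\label{deltag}
|\Delta_{ij}|\le\sqrt{2Kg_i}+\tfrac12(g_i+g_j).
\end{equation}
Likewise $(\widehat W\Delta W)_{ij}^2\le\widehat W_{ii}Z_{jj}$, and $\widehat W_{ii}=W_{ii}+E_{ii}\le2$. This proves \eqref{entry}.

\emph{Weighted bound.} Let $(M,H)$ be one of $(\Delta,\widehat W\Delta W)$, $(N,WNW)$ and $(L,WLW)$. In each case $H$ is symmetric, and
\begin{equation}\label{basic}
M_{ij}H_{ij}+\tfrac\mu2|(M_{B^c})_{ij}|\le|(E_B)_{ij}|\,|M_{ij}| .
\end{equation}
For $L$, this follows from $(WLW+E)_A=0$. In the other two cases it follows from \eqref{mon} on $B$. Off $B$, complementarity and $\Omega_{ij}=0$ give
\[
-M_{ij}(E+H)_{ij}=\lambda|M_{ij}|-Y_{ij}M_{ij}\ge\mu|M_{ij}|,
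\]
and $|E_{ij}|\le\mu/2$.

In all three cases $MH=PW$, where $P$ is $\Delta\widehat W\Delta$, $NWN$ or $LWL$. Multiply \eqref{basic} by $u_i$, sum over $i,j$ and apply Lemma~\ref{lem:weights}:
\[
\gamma\sum_iu_iP_{ii}+\frac\mu2\sum_iu_i\|(M_{B^c})_i\|_1\le\sum_{(i,j)\in B}u_i|E_{ij}||M_{ij}| .
\]
For $N$ and $L$, we have $P_{ii}\ge\|M_i\|_2^2/K$, and the right side is at most $\sum_iu_ie_i\|M_i\|_2$. For $\Delta$, we have $P_{ii}=g_i$. By \eqref{deltag} and $e^{2\theta}<3$, the right side is then at most
\[
\sum_iu_ie_i\sqrt{2dKg_i}+2d\|E\|_\infty\sum_iu_ig_i ,
\]
where $2d\|E\|_\infty\le\gamma/2$. In each case, Young's inequality bounds the left side by $C\sum_iu_ie_i^2$. The second inequality of Lemma~\ref{lem:weights} also gives
\[
\sum_iu_iZ_{ii}\le4\sum_iu_ig_i,\qquad
\sum_iu_i\|(WLW)_i\|_2^2\le4\tr(ULW^2L)\le4\sum_iu_i\|L_i\|_2^2 .
\]
Altogether, for every weight $u$,
\begin{equation}\label{weighted}
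\sum_iu_ix_i\le C\sum_iu_ie_i^2 .
\end{equation}
The choices $u\equiv1$ and $u_j=e^{-2\theta\dist(i,j)}$ prove \eqref{sum}.

\emph{Gain of integrability.} Take $u_i=\max_je^{-2\theta\dist(i,j)}x_j^\delta$, which is allowed by the triangle inequality. Let $r=(1+\delta)/\delta$, so that $2\theta r\ge\log(2d)$ by \eqref{delta}. At most $d^k$ vertices lie at distance $k$ from a given one. Therefore
\[
\sum_iu_i^r\le\sum_jx_j^{1+\delta}\sum_i(2d)^{-\dist(i,j)}\le2\sum_jx_j^{1+\delta}.
\]
Since $u_i\ge x_i^\delta$, \eqref{weighted} and H\"older's inequality give
\[
\sum_ix_i^{1+\delta}\le C\Big(\sum_ix_i^{1+\delta}\Big)^{1/r}\Big(\sum_ie_i^q\Big)^{1/(1+\delta)}.
\]
Finally $\sum_ie_i^q\le d^\delta p\eta^q$, which proves \eqref{gain}.
\end{proof}

Because $\|M\|_q^q\le\sum_i\|M_i\|_2^q$, the bound \eqref{gain} implies
\begin{equation}\label{lq}
\|N\|_q+\|L\|_q+\|WLW\|_q\le C\|E_B\|_q .
\end{equation}
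By linearity, the bounds on the last two terms hold for every $E$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Take $c\le\gamma/(4d)$. Then Lemma~\ref{lem:rows} applies and $\eta\le\mu$.

\emph{Part (a).} Put $\zeta=\eta(\eta/\mu)^\delta$. Call $i$ \emph{good} if $x_i\le\mu^2$ and \emph{bad} otherwise. By \eqref{gain},
\begin{equation}\label{goodbad}
\sum_{i\text{ bad}}x_i\le Cp\zeta^2,\qquad \sum_{i\text{ good}}x_i^2\le C\mu^2p\zeta^2 .
\end{equation}
Write $\Delta-N=M+M'$, where $M$ keeps the entries whose two indices are both good. By \eqref{entry} and $\mu\le1$, the entries of $M$ on $B$ are at most $C\mu$ in absolute value. For good $i$, the entries of row $i$ off $B$ have absolute sum at most $x_i/\mu\le\mu$. Hence $\|M\|\le\max_i\|M_i\|_1\le C\mu$.

If $i$ or $j$ is bad, then $x=\max(x_i,x_j)>\mu^2$, and
\[
|\Delta_{ij}|+|N_{ij}|\le C(\sqrt x+x)\le Cx/\mu .
\]
Using this on $B$, and the definition of $x_i$ off $B$, we obtain $\|M'\|_1\le C\mu^{-1}\sum_{i\text{ bad}}x_i$.

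By \eqref{resolvent}, $\widehat Y-Y^N=Z-W(\Delta-N)W$. So \eqref{mon} gives
\begin{equation}\label{compare}
(\Delta-N)_{ij}\,\{W(\Delta-N)W\}_{ij}\le(\Delta-N)_{ij}Z_{ij}.
\end{equation}
Summing over the pairs of good indices only, we get
\[
K^{-2}\|M\|_F^2\le\langle M,Z\rangle-\langle WMW,M'\rangle .
\]
The last term is at most $\|M\|\,\|M'\|_1\le Cp\zeta^2$ in absolute value. Since $Z\succeq0$, we have $|Z_{ij}|\le(x_i+x_j)/2$. Together with \eqref{goodbad}, this gives
\[
\langle M,Z\rangle\le\sum_{i\text{ good}}x_i\|M_i\|_1
\le\sum_{i\text{ good}}x_i\Big(\sqrt d\,\|M_i\|_2+\frac{x_i}\mu\Big)
\le C\sqrt p\,\zeta\|M\|_F+Cp\zeta^2 .
\]
Therefore $\|M\|_F\le C\sqrt p\,\zeta$, and
\[
\|\Delta-N\|_1\le\sqrt{dp}\,\|M\|_F+\frac C\mu\sum_ix_i\le Cp\zeta+\frac{Cp\eta^2}\mu\le Cp\zeta .
\]

\emph{Part (b).} We measure how far $(\Omega+L,Y^L)$ is from being complementary. Let $Y'$ be $Y^L$ with its entries clipped to $[-\lambda,\lambda]$; this changes entries off $A$ only. Let $\Omega+L'$ be $\Omega+L$ with those off-diagonal entries set to zero whose sign is opposite to that of $\Omega_{ij}$; this changes entries on $A$ only. Then $(\Omega+L',Y')$ is complementary. Put
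\[
v_{ij}=|(L-L')_{ij}|+|(Y^L-Y')_{ij}| .
\]
We claim that, with the minimum taken entrywise,
\begin{equation}\label{twosided}
\tfrac12\|\min(v,\mu)\|_F\le\|N-L\|_F\le(2K^2+1)\|v\|_F .
\end{equation}
For the upper bound, \eqref{mon} gives $\langle N-L',Y^N-Y'\rangle\ge0$, where
\[
Y^N-Y'=-W(N-L')W+W(L-L')W+(Y^L-Y').
\]
Hence $\|N-L'\|_F\le2K^2\|v\|_F$, and the upper bound follows.

For the lower bound, let $v_{ij}>0$. Off $A$, we have $v_{ij}\le|(Y^N-Y^L)_{ij}|$ because $|Y^N_{ij}|\le\lambda$. On $A$, if $\Omega_{ij}(\Omega+N)_{ij}\ge0$, then $v_{ij}\le|(N-L)_{ij}|$. Otherwise $|(Y^N-Y^L)_{ij}|=2\lambda\ge\mu$. As $Y^N-Y^L=-W(N-L)W$, this proves \eqref{twosided}.

Next let $\xi_{ij}=|L_{ij}|+|(E_B)_{ij}|+2|(WLW)_{ij}|$. For $i\ne j$,
\begin{equation}\label{vxi}
v_{ij}\le(\xi_{ij}-m_{ij})_+ .
\end{equation}
On $B$, this is immediate from the definition of the margin. Off $B$, we have $v_{ij}\le(|E_{ij}|+|(WLW)_{ij}|-m_{ij})_+$. This is positive only if $|(WLW)_{ij}|>\mu/2\ge|E_{ij}|$, so \eqref{vxi} holds there too.

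Since $\|\xi_i\|_2^2\le Cx_i$, \eqref{gain} yields $\|\xi\|_q^q\le Cp\eta^q$. If $m_{ij}\ge t$, then $v_{ij}^2\le t^{-2\delta}\xi_{ij}^q$. On the remaining $p\nu(t)$ pairs we use H\"older's inequality, and obtain
\[
\|v\|_F^2\le Cp\eta^2\big\{(\eta/t)^{2\delta}+\nu(t)^{2\delta/q}\big\}.
\]
Finally $\|N-L\|_1\le\sqrt{dp}\,\|N-L\|_F+\sum_ix_i/\mu$. Combining these bounds with \eqref{sum}, \eqref{twosided}, part (a) and $t\le\mu$ proves (b).

\emph{Part (c).} By \eqref{sum}, $\max_ix_i\le Cc^2\mu^2$. Thus $\|W-\widehat W\|_\infty\le Cc\mu$ by \eqref{entry}, and $\|WNW\|_\infty\le\max_i\|N_i\|_1\le Cc\mu$. For small $c$, it follows that $|\widehat Y_{ij}|<\lambda$ and $|Y^N_{ij}|<\lambda$ off $B$. So $\Delta$ and $N$ vanish there.

Multiply \eqref{compare} by $u_i$ and sum over all pairs. Lemma~\ref{lem:weights} and the Cauchy--Schwarz inequality give
\[
\sum_iu_i\|(\Delta-N)_i\|_2^2\le C\sum_iu_i\|(Z_B)_i\|_2^2\le CV^2\|E\|_\infty^4\sum_iu_i .
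\]
Taking $u_j=e^{-2\theta\dist(i,j)}$ proves the first claim, as each row has at most $d$ nonzero entries. Under the additional assumption, $\xi_{ij}\le C\sqrt V\|E\|_\infty\le m_{ij}$ for small $c$. Then $v=0$ by \eqref{vxi}, and $N=L$ by \eqref{twosided}. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:IF}:}
After the rescaling of Remark~\ref{rem:scale}, $\mathrm C(K,d,\mu)$ holds for some $K$, with $d=\max(p,2)$ and $\mu=\min(1,\lambda)$. Let $H=E+WD(E)W$. The optimality conditions for $D(E)$ state that $H_A=0$ and that, if $m_{ij}=0$, then $Y_{ij}H_{ij}\ge0$ and $H_{ij}D(E)_{ij}=0$. Hence $(\Omega+\varepsilon D(E),Y-\varepsilon H)$ is complementary for small $\varepsilon>0$, that is, $N(\varepsilon E)=\varepsilon D(E)$.

By strong convexity, $N$ is Lipschitz. Since $S(F_{\varepsilon,z})-S=\varepsilon\psi(z)+o(\varepsilon)$, Theorem~\ref{thm:main}(a) gives $T(F_{\varepsilon,z})-T(F)=\varepsilon D(\psi(z))+o(\varepsilon)$. \qed

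\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:sharp}:}
We build a model on a binary tree in which a perturbation spread over the leaves is focused on the root. Let $\kappa=(K-1)/6\ge3$ and $k\ge2$.

\emph{Step 1: the model.} Take the complete binary tree with levels $0,\dots,k-1$. Each vertex carries four \emph{lower} coordinates, labelled $(\text{left},\pm)$ and $(\text{right},\pm)$, with angles $\alpha=\pm\pi/8$. Each vertex other than the root also carries two \emph{upper} coordinates, labelled $\pm$, with angles $\alpha=\pm\pi/4$. Thus $p<6\cdot2^k$.

Let $\Omega^\circ$ be block diagonal, with one block per vertex. Away from the root, a block has entries $\mathbf 1\{i=j\}+\kappa\cos(\alpha_i-\alpha_j)$, so it is $I$ plus $\kappa$ times the Gram matrix of six unit vectors. The root block has diagonal $1+\kappa$ and off-diagonal entries $1$, except for $-1$ between its two coordinates with sign $-$. Then $I\preceq\Omega^\circ\preceq KI$, and the diagonal of $\Omega^\circ$ is constant.

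Pair the lower coordinate $(\text{left},\pm)$ of a vertex with the upper coordinate $\pm$ of its left child, and likewise on the right. The $2^{k+1}$ lower coordinates of the leaves stay unpaired. Let $O$ be the symmetric orthogonal matrix that acts as $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on each pair and fixes the unpaired coordinates. On a pair, conjugation by $O$ maps
\begin{equation}\label{rotate}
\begin{pmatrix}s&0\\0&t\end{pmatrix}\quad\text{to}\quad\frac12\begin{pmatrix}s+t&s-t\\s-t&s+t\end{pmatrix}.
\end{equation}
Put $\Omega=O\Omega^\circ O$. By \eqref{rotate}, the entry of $\Omega$ inside a pair is zero.

Call a pair or an unpaired coordinate a \emph{unit}. Two distinct units that meet a common vertex are joined by exactly one nonzero entry of $\Omega^\circ$. Indeed, the only zero within a block is $\kappa\cos(\pi/2)$, between its two upper coordinates. The two units concerned also meet at the parent, and no other units share two vertices. Nonzero entries of $\Omega^\circ$ have modulus at least $\min\{1,3\cos(3\pi/8)\}=1$. So \emph{all} entries of $\Omega$ between two units with a common vertex have modulus at least $1/2$. Entries between other units vanish. A unit shares a vertex with at most nine others, so $A$ has at most $19$ elements per row.

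Set $S=\Omega^{-1}-\lambda\sign(\Omega)^{-\rm diag}$. Then $\G(S)=\Omega$ and $S\succeq(1/K-18\lambda)I\succeq I/(2K)$. All margins are at least $\lambda$. Hence $\mathrm C(K,19,\mu)$ holds with $B=A$, and $\nu(\mu)=0$.

\emph{Step 2: the direction.} Define $\omega>0$ by $\cosh\omega=(1+1/\kappa)^2$, and let
\[
b_0=\kappa^{-2},\qquad b_1=1,\qquad b_{l+1}+b_{l-1}=2b_l\cosh\omega,\qquad y_l=2^{-l/2}b_l .
\]
The sequence $b_l$ increases, and $1\le b_k\le Ce^{\omega k}$. Also $\omega^2\le2(2\kappa+1)/\kappa^2\le30/K$.

Let $\Xi^\circ$ be diagonal. At a vertex of level $l$, it equals $\pm y_l$ on the upper coordinate $\pm$, and $\mp y_{l+1}$ on the lower coordinates with sign $\pm$. Using $\cos^2(\alpha-\beta)-\cos^2(\alpha+\beta)=\sin2\alpha\sin2\beta$, the diagonal entries of $\Omega^\circ\Xi^\circ\Omega^\circ$ are
\begin{align*}
&\pm2^{-l/2}\{(1+2\kappa)b_l+\kappa^2(b_l-b_{l+1})\}&&\text{on upper coordinates of level }l,\\
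&\pm2^{-l/2}\{-(1+2\kappa)b_l+\kappa^2(b_{l-1}-b_l)\}&&\text{on lower coordinates of level }l-1 .
\end{align*}
At the root they are $\mp(\kappa^2+2\kappa)y_1$, which agrees with the second line by the choice of $b_0$. The recursion makes the two lines equal.

Put $\Xi=O\Xi^\circ O$ and $\Pi=\Omega\Xi\Omega$. By \eqref{rotate}, the entry of $\Pi$ inside each pair is zero. Since $\Omega^\circ\Xi^\circ\Omega^\circ$ is block diagonal, it follows that $\Pi=\Pi_A$. The entries of $\Xi^\circ$ sum to zero on each pair. So, again by \eqref{rotate}, $\Xi_A$ is diagonal, with entries $\pm y_k$ on the unpaired coordinates and zeros elsewhere.

For $\tau>0$, let $E=-\tau\Xi_A$. As $W\Pi W=\Xi$, we get
\[
L(E)=\tau\Pi,\qquad \|E\|_\infty=\tau2^{-k/2}b_k,\qquad f:=\|E\|_F=\sqrt2\,\tau b_k .
\]
Moreover,
\begin{equation}\label{cubic}
\tr\{(\Pi W)^3\}=\tr\{(\Omega^\circ\Xi^\circ)^3\}=24y_1^3=6\sqrt2 .
\end{equation}
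To see this, note that away from the root, exchanging the signs $+$ and $-$ preserves the block of $\Omega^\circ$ and negates that of $\Xi^\circ$. These blocks therefore contribute zero. At the root, the terms with a repeated index sum to a multiple of the trace of the root block of $\Xi^\circ$, which is zero. Each of the $24$ ordered triples of distinct indices contributes $y_1^3$.

\emph{Step 3: the remainder.} Suppose that $f$ is below a small constant depending on $K$. By \eqref{sum}, $\sum_ix_i\le Cf^2$. So \eqref{entry} gives $\|\Delta\|_\infty+\|\widehat Y-Y\|_\infty\le Cf$, and $\Omega+\Delta$ has the same signs and zeros as $\Omega$. Likewise $v=0$ by \eqref{vxi}, so $N(E)=L(E)$.

Now $\Delta=\Delta_A$ and $\widehat Y_A=Y_A$. By \eqref{resolvent}, this means that $\Delta=L(E-Z)$. Since $\|Z\|_F\le\tr Z\le Cf^2$, we have
\[
\|\tau\Pi\|_F\le Cf,\qquad\|\Delta-\tau\Pi\|_F\le Cf^2,\qquad\|W-\widehat W\|_F\le Cf .
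\]
It follows that $\|Z-\tau^2W\Pi W\Pi W\|_F\le Cf^3$. The map $L$ is self-adjoint, so \eqref{cubic} gives
\[
\langle E,L(E)-\Delta\rangle=\langle E,L(Z)\rangle=\langle\tau\Pi,Z\rangle\ge6\sqrt2\,\tau^3-C\tau^4b_k^4 .
\]
Choose $\tau=cb_k^{-4}$ with $c$ small. Then $f$ is as small as required, the right side is at least $6\tau^3$, and $\|E\|_\infty\le2^{-k/2}$. Consequently
\[
|\Delta-L(E)|_1\ge\frac{6\tau^3}{p\|E\|_\infty}\ge\frac{\tau}{b_k^2}\|E\|_\infty\ge ce^{-6\omega k}\|E\|_\infty .
\]
The ratio in the theorem is thus at least $c\exp\{k(50\log2-6\sqrt{30})/\sqrt K\}$. It diverges because $50\log2>34>6\sqrt{30}$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:plug}:}
The expectations inside the sines are integrals of a kernel bounded by one against two or three copies of a bivariate marginal. Expanding them in $F'-F$ gives a linear term with bounded integrand and a remainder $O(\varepsilon^2)$, with absolute constants.

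For the scale, equivariance reduces the problem to a standard normal marginal. Let $h$ and $\tilde h$ be the distribution functions of $|X_i-X_i'|$ under $F$ and $F'$, with first quartiles $t_0$ and $\tilde t$. Put $\chi_t(x)=\Phi(x+t)-\Phi(x-t)$, where $\Phi$ is the standard normal distribution function. Uniformly in $t$,
\[
\tilde h(t)=h(t)+2\int\chi_t(z_i)\,d(F'-F)(z)+O(\varepsilon^2).
\]
As $h$ is smooth near $t_0$ with $h'(t_0)>0$, we get $\tilde t=t_0+O(\varepsilon)$. The function $\chi_t(x)$ is Lipschitz in $t$, uniformly in $x$. For $t=t_0+O(\varepsilon)$, we may therefore replace $\chi_t$ by $\chi_{t_0}$, and $h$ by its tangent at $t_0$, at a cost $O(\varepsilon^2)$. Hence
\[
\tilde t-t_0=-\frac2{h'(t_0)}\int\chi_{t_0}(z_i)\,d(F'-F)(z)+O(\varepsilon^2).
\]
Expansions of this form are preserved by sines and products. Taking $F'=F_{\varepsilon,z}$ identifies the centred integrand with $\psi$. \qed

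\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:robust}:}
Apply Theorem~\ref{thm:main}(b) to $E=S(F')-S(F)$. The matrix $R=E-\int\psi\,dF'$ satisfies $|L(R)|_1\le dK^2\|R\|_\infty\le Ca\varepsilon^2$, and $\varepsilon\le(a\varepsilon/t)^\delta$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:sample}:}
For the classical covariance, (P1) follows from Bernstein's inequality. The remainder in (P2) is a product of two centred sample means.

A $V$-statistic of order at most three with kernel bounded by one has bias $O(1/n)$ and satisfies the bounded differences inequality. By the Hoeffding decomposition, it differs from its linearisation by $O(1/n)$ in $L_2$. All constants are absolute, so the two correlation matrices satisfy (P1) and (P2).

The empirical version $h_n(t)$ of $h(t)$ is such a $V$-statistic. Applying its tail bound at $t_0\pm t$ gives (P1) for the quartile. For fixed $s$, its linearisation and the Lipschitz property of $\chi_t$ give
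\[
\sqrt n\{h_n(t_0+s/\sqrt n)-h_n(t_0)\}\to sh'(t_0)
\]
in probability. By monotonicity, the convergence is locally uniform in $s$, so the quartile is asymptotically linear. After standardisation its law does not depend on the coordinate, which gives uniformity. Properties (P1) and (P2) pass to products.

For (P3), centre $X$ and let $\Sigma$ be its covariance. Then $\Var(X^\top MX)=2\tr\{(M\Sigma)^2\}$, which settles the classical case. For the other two plug-ins we use the Cram\'er--Rao argument. Both are Fisher consistent at normal laws. Apply \eqref{plug} to the centred normal law $F'$ with covariance $\Sigma+s\Sigma M\Sigma$, for which $\varepsilon=O(|s|)$. Differentiating at $s=0$, which is allowed since $\psi$ is bounded, gives
\[
\tr\{(M\Sigma)^2\}=\tfrac12\Cov\big(\langle M,\psi(X)\rangle,X^\top MX\big).
\]
By the Cauchy--Schwarz inequality, $\Var\langle M,\psi(X)\rangle\ge2\tr\{(M\Sigma)^2\}\ge2\|\Sigma^{-1}\|^{-2}\|M\|_F^2$. \qed

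\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:bahadur}:}
The constant $C$ may now also depend on $a$. Let $E=\widehat S-S$, $R=E-\bar\psi$ and $\mathcal E=\{\|E\|_\infty\le c\mu\}$, with $c$ from Theorem~\ref{thm:main}. By (P1),
\[
\Pb(\mathcal E^c)\le ap^2\exp(-c^2n\mu^2/a),
\]
which tends to zero for $c_0=c^2/(4a)$. The variables $\sqrt nE_{ij}\mathbf 1_{\mathcal E}$ and $\sqrt n\bar\psi_{ij}$ have uniformly bounded fourth moments. Hence $\eta=O_P(n^{-1/2})$. By (P2) and uniform integrability,
\begin{equation}\label{R}
n\,\Ex\big(\|R_B\|_F^2\mathbf 1_{\mathcal E}\big)=o(p).
\end{equation}
Thus $|L(R)|_1\le\sqrt dK^2|R_B|_2=o_P(n^{-1/2})$, and \eqref{bahadur} is equivalent to
\begin{equation}\label{equiv}
|\Delta-L(E)|_1=o_P(n^{-1/2}).
\end{equation}

\emph{Part (a).} Choose $s_n\to\infty$ so slowly that $t_n=s_n/\sqrt n\le\mu$ and $\nu(t_n)\to0$. Theorem~\ref{thm:main}(b) with $t=t_n$ gives \eqref{equiv}.

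\emph{A central limit theorem for most pairs.} Assume (P3). Define linear forms
\[
\ell_{ij}(H)=\begin{cases}L(H)_{ij},&(i,j)\in A,\\ (H+WL(H)W)_{ij},&(i,j)\in B\setminus A,\end{cases}
\]
and put $\sigma_{ij}^2=\Var\ell_{ij}(\psi(X))$. These forms depend only on $H_B$. Let $J$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Then $\ell_{ij}$ equals one at $-(WJW)_A$ in the first case, and at $J$ in the second. Both matrices have Frobenius norm at most $\sqrt2$. So $\ell_{ij}$ has norm at least $2^{-1/2}$, and (P3) gives $\sigma_{ij}^2\ge1/(2a)$.

By \eqref{lq} and (P2), $\sum_B\Ex|\ell_{ij}(\psi(X))|^q\le Cp$. This moment is therefore at most $n^{\delta/2}$ for all but $o(p)$ pairs. We apply the Berry--Esseen inequality \citep[Chapter~5]{petrov}. It states that, for $2<q\le3$, a standardised sum of $n$ independent copies of a centred variable $\xi$ with variance $\sigma^2$ is within Kolmogorov distance $C\,\Ex|\xi|^q/(\sigma^qn^{q/2-1})$ of the standard normal law. For $\sqrt n\,\ell_{ij}(\bar\psi)/\sigma_{ij}$, on the retained pairs, this distance is $O(n^{-\delta/2})$.

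By \eqref{R}, we also have $n\sum_B\Ex\{\ell_{ij}(R)^2\mathbf 1_{\mathcal E}\}=o(p)$. After discarding another $o(p)$ pairs by Markov's inequality, we obtain $B_n\subseteq B$ with $\#(B\setminus B_n)=o(p)$ such that
\begin{equation}\label{clt}
\sqrt n\,\ell_{ij}(E)/\sigma_{ij}\ \text{ is asymptotically standard normal, uniformly on }B_n .
\end{equation}

\emph{Part (b).} Suppose that \eqref{equiv} holds. Since $\eta/\mu=o_P(1)$, Theorem~\ref{thm:main}(a) gives $|N-L|_1=o_P(n^{-1/2})$. By \eqref{lq}, $|N-L|_q=O_P(n^{-1/2})$. As $q>2$, H\"older's inequality yields $|N-L|_2=o_P(n^{-1/2})$. The lower bound in \eqref{twosided} and $\sqrt n\mu\to\infty$ then show that
\[
p^{-1}\#\{(i,j)\in B:v_{ij}\ge n^{-1/2}\}\to0
\]
in probability. This ratio is at most $d$, so
\begin{equation}\label{few}
\sum_{(i,j)\in B}\Pb(v_{ij}\ge n^{-1/2})=o(p).
\end{equation}

Fix $s>0$. For large $n$, every pair with $m_{ij}<s/\sqrt n$ lies in $B$ and has $Y_{ij}\neq0$. Whether or not it belongs to $A$, the definition of $v$ gives
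\[
v_{ij}\ge-\sign(Y_{ij})\,\ell_{ij}(E)-m_{ij}.
\]
If the pair belongs to $B_n$, then \eqref{clt} and $\sigma_{ij}^2\ge1/(2a)$ imply that, uniformly,
\[
\Pb(v_{ij}\ge n^{-1/2})\ge1-\Phi\big((s+1)\sqrt{2a}\big)-o(1).
\]
By \eqref{few}, there are only $o(p)$ such pairs. As $\#(B\setminus B_n)=o(p)$, we conclude that $\nu(s/\sqrt n)\to0$.

\emph{Part (c).} By \eqref{equiv} and bounded convergence,
\[
\sum_{(i,j)\in A}\Ex\min\big\{1,\sqrt n\,|(\Delta-L(E))_{ij}|\big\}=o(p).
\]
Outside a set of $o(p)$ pairs, $\sqrt n(\Delta-L(E))_{ij}$ therefore tends to zero in probability, uniformly. Let $A_n$ be $A\cap B_n$ with this set removed. The claim follows from \eqref{clt} and the lower bound on $\sigma_{ij}$. \qed

\end{document}
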